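# An Aalen–Johansen Estimator for a Continuous Marker under Truncation by Death

Claude

*Autonomous unpublished manuscript*

### Summary

Martinussen et al. (2026) carry the state occupation probabilities of the illness–death model over to a continuous quality-of-life marker. We ask what becomes of the Aalen–Johansen estimator of these probabilities. For a diffusion marker, it has a limit as the visits become dense and the scale is then cut ever more finely. In the limit, patients average their weights when their trajectories meet, and a patient who drops out leaves their weight to their two neighbours. This estimator has no tuning parameter and fits no nuisance function. We prove that it is asymptotically linear if either the marker is Markov or treatment and dropout are completely random. In the Markov case it is semiparametrically efficient, and the dropout hazard may be any bounded function of the history. Coarse states behave very differently. With $n$ patients, $k$ visits and $m$ categories, the Aalen–Johansen estimator is within $m/\sqrt k+m^2/n^2$, up to logarithms, of the estimator that discards every measurement before the landmark.

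## 1 Introduction

When a marker $Y$, such as quality of life, is truncated by death at time $T$, Martinussen et al. (2026) propose to report survival together with
$$\eta_a(y)=P\{T^a>t,\ Y^a(t)>y\}$$
for each treatment $a$ at a landmark $t$. For a binary marker these are state occupation probabilities in an illness–death model. Their estimators use baseline covariates, the death and censoring times, and the marker at the landmark. The standard multistate estimator, due to Aalen and Johansen (1978), would also use the intermediate measurements. These are often recorded, and they may predict both the outcome and dropout. It is therefore natural to ask whether this estimator extends to a continuous marker as the estimand does.

Earlier work on intermediate measurements is of three kinds. The first has finitely many states. There the Aalen–Johansen estimator remains valid without the Markov property if censoring is independent (Datta and Satten, 2001; Glidden, 2002). Mao (2026) represents it as an augmented inverse probability weighted estimator, efficient in the Markov case, and Mukhin et al. (2026) compute its gain over the Kaplan–Meier estimator. The second kind modifies Efron's (1967) redistribution to the right, so that censored weight goes to patients with similar marker information (Malani, 1995; see also Murray and Tsiatis, 1996). For a continuous variable this suggests matching. Matching with a fixed number of neighbours is generally inefficient (Abadie and Imbens, 2006), and known remedies let that number diverge (Lin et al., 2023). The third kind estimates the censoring hazard and an outcome regression (Robins and Rotnitzky, 1992; Maltzahn et al., 2026). It accommodates general markers, but needs correct models or conditions on products of convergence rates.

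We show that for a continuously observed diffusion marker, efficiency needs neither smoothing nor nuisance estimation. The Aalen–Johansen estimator with a continuum of states attains the bound, because the meetings of the trajectories smooth the weights. We also show that the finite-state results are a poor guide to a categorized continuous marker. With few categories and frequent visits, the estimator loses the information in the intermediate measurements altogether. The inaccuracy of Markov approximations to a coarsely partitioned diffusion is familiar in molecular dynamics (Sarich et al., 2010). To our knowledge, the limiting estimator, its efficiency and this collapse under censoring are new. All proofs are in the Supplementary Material.

## 2 From the illness–death model to a continuum of states

### 2.1 Preliminaries

We treat $\eta=\eta_1(y)$; the other arm is symmetric. Taking $y$ below the range of the marker gives the survival probability. From now on $Y$ and $T$ denote the potential marker process and lifetime under $A=1$, and $C$ is the dropout time. There are $n$ independent and identically distributed patients. For some constant $\kappa$ we assume the following throughout.

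**(A1)** $Y(s)=\phi\{X(s)\}$ for an unknown continuous, strictly increasing $\phi$. The process $X$ satisfies $dX(s)=b(s)\,ds+dB(s)$ with reflection at $0$ and $1$. For each $s\le t$, the density of $X(s)$ lies between $1/\kappa$ and $\kappa$.

**(A2)** The drift $b$, the death hazard $\lambda\ge0$ and the dropout hazard $\gamma\ge0$ are bounded in absolute value by $\kappa$. They are progressively measurable for a filtration in which $B$ is a Brownian motion. The times $T$ and $C$ occur when $\int\lambda$ and $\int\gamma$ reach two independent unit exponential variables, independent of that filtration.

**(A3)** Given all these variables, $A=1$ with probability $\pi_1\{X(0)\}\ge1/\kappa$.

By the Lamperti transformation and a change of time unit, the dynamics in (A1) cover reflected diffusions on a bounded scale with smooth positive volatility $\sigma(y)$. The process is continued after death only to construct the model. No estimand involves those values.

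Let $R(s)=I(A=1,\ T\wedge C>s)$ indicate being at risk. We observe $A$ and $Y(0)$ for everyone, $Y(s)$ while $R(s)=1$, and the time and cause of exit from the risk set.

Write $\bar b(s,x)$ and $\bar\lambda(s,x)$ for the conditional means of $b(s)$ and $\lambda(s)$ given $X(s)=x$ and $T>s$. We consider two alternative conditions.

**(M)** *Markov marker:* $b(s)=\bar b\{s,X(s)\}$ and $\lambda(s)=\bar\lambda\{s,X(s)\}$.

**(I)** *Independent treatment and dropout:* $\pi_1$ is constant and $\gamma$ is deterministic.

Under (M), dropout may depend on the whole history. Under (I), the marker may have random slopes and the death hazard may have frailties. No smoothness of $b,\lambda,\gamma$ or $\pi_1$ is assumed.

### 2.2 Binary or categorized marker

Schedule visits at the times $jt/k$, $j=0,\dots,k$. Cut the scale into $m\ge2$ categories, with $y$ among the cut points unless it is below the range. Their lengths on the scale of $X$ are between $1/(\kappa m)$ and $\kappa/m$. A living patient's state is the category at the latest visit, so $m=2$ gives the illness–death model with recovery.

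We describe the Aalen–Johansen estimator through weights $W_i(s)$, which vanish outside the risk set. Every patient starts with weight one. To adjust for baseline, each control then leaves half of this weight to the nearest treated patient above in the baseline ranking, and half to the nearest below. Afterwards:

- at each visit, the weights are averaged within each category;
- at a death, the patient's weight is removed;
- at a dropout, the patient's weight is shared equally among the others in the same state.

If the dropout empties a category, we pass half of the weight to the nearest occupied category on each side, to be shared equally there. In all such rules, one side receives everything if the other is empty, and the weight is discarded if both are.

The total weight of a category, divided by $n$, follows the Aalen–Johansen recursion, with this convention for empty risk sets. Indeed, a patient who leaves a state containing $N$ patients, by a transition or by death, carries away a fraction $1/N$ of its mass. The estimator is
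$$\hat\eta_{m,k}=\frac1n\sum_iW_i(t)\,I\{Y_i(t)>y\}.\tag{1}$$

For comparison, let $\hat\eta_{\rm LM}$ be the Kaplan–Meier estimate in the treated arm times the proportion with $Y(t)>y$ among those at risk at $t$. This landmark estimator combines survival with the prevalence of Pepe et al. (1991). It is the unadjusted estimator of Martinussen et al. (2026).

### 2.3 Real-valued marker

Start from the same baseline weights and use the following rules, which involve no categories.

1. When the trajectories of two patients at risk meet, both weights are replaced by their mean.
2. At a death, the patient's weight is removed.
3. At a dropout, half of the patient's weight goes to the nearest patient at risk above, and half to the nearest below.

Let $\hat\eta$ be (1) computed with these weights. The weights depend on the markers only through their ranks, so $\phi$ is not needed.

**Theorem 2.1.** *Fix $n$ and a partition as in Section 2.2 for each $m$. Almost surely, rules 1–3 change the weights only finitely often, and $\hat\eta_{m,k}=\hat\eta$ for all $m\ge m_0$ and $k\ge k_0(m)$, for some finite random $m_0$ and $k_0(m)$.*

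In this sense $\hat\eta$ is the Aalen–Johansen estimator for a continuous marker.

## 3 The efficiency bound

Let $p(s,\cdot)$ and $q(s,\cdot)$ be the sub-densities of $X(s)$ on $\{T>s\}$ and on $\{R(s)=1\}$. Both are bounded away from zero and infinity. Put $r=p/q$.

With primes denoting derivatives in $x$, let $u$ solve
$$\partial_su+\tfrac12u''+\bar bu'-\bar\lambda u=0,\qquad u'(s,0)=u'(s,1)=0,\tag{2}$$
with $u(t,x)=I\{\phi(x)>y\}$, in the mild sense of Lemma S1. Set $U(s)=I(T>s)\,u\{s,X(s)\}$. Under (M), $U(s)$ is the conditional probability of $\{T>t,\ Y(t)>y\}$ given the history at $s$. In general, (2) is the backward equation of the Markovian projection of the marker (Gyöngy, 1986).

**Theorem 3.1.** *In the model (M), with the baseline law, $\pi_1$, $\bar b$, $\bar\lambda$ and the dropout hazard unknown, and with $\phi$ regarded as known, the efficient influence function of $\eta$ is*
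$$D=U(0)-\eta+\int_0^tR(s-)\,r\{s,X(s)\}\,dU(s).\tag{3}$$

**Remarks**

(i) The weight $r$ is the inverse probability of being observed, given survival and the current marker alone. A marginal density ratio plays the same part in Markov decision processes (Kallus and Uehara, 2020), and Theorem 3.1 is a continuous-time counterpart of their calculation.

(ii) Suppose that both (M) and (I) hold, and let $K(s)=P(C>s)$. Let $D^*$ be the efficient influence function of Martinussen et al. (2026) with baseline covariate $Y(0)$. Then
$$\operatorname{var}D^*-\operatorname{var}D=\frac1{\pi_1}\int_0^tE\big[\operatorname{var}\{U(s)\mid I(T>s),X(0)\}\big]\,d\{1/K(s)\}\ \ge0.\tag{4}$$
This is the gain available from the intermediate measurements.

## 4 Robustness and large sample results

Our main result is that $\hat\eta$ attains this bound, although it fits neither $u$ nor $r$.

**Theorem 4.1.** *If either (M) or (I) holds, then $D$ has mean zero and finite variance, and*
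$$\hat\eta-\eta=\frac1n\sum_{i=1}^nD_i+o_p(n^{-1/2}).$$
*In particular, $\hat\eta$ is asymptotically normal in both cases, and it is regular and efficient under (M).*

**Remarks**

(i) Two patients who meet have the same value of $u$, so moving weight between them creates no bias. The harder point is that there are enough meetings to remove the noise caused by giving weight to only two neighbours. We prove that at any fixed positive time, the weights arranged by rank have total variation $O_p(n^\epsilon)$ for every $\epsilon>0$. We then deduce that $W_i(s)$ approaches $r\{s,X_i(s)\}$ in mean square over the risk set.

(ii) The weights are nonnegative and sum to at most $n$. The estimates therefore decrease in $y$ and always give a point in the simplex of Martinussen et al. (2026).

(iii) The expansion holds jointly for both arms and finitely many thresholds. Inference needs no nuisance estimates either. If $n$ is even and $\hat\eta^H$ is computed from a random half of the patients, then $\hat\eta^H-\hat\eta=n^{-1}\sum\pm D_i+o_p(n^{-1/2})$, with signs indicating the half. The conditional quantiles of this difference thus give asymptotically valid intervals when $\operatorname{var}D>0$, as in Wu (1990).

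One might expect a moderate number of categories to approximate $\hat\eta$. The next theorem shows that the number needed grows with the frequency of the visits.

**Theorem 4.2.** *There is a constant $c_0$, depending only on $\kappa$ and $t$, such that the following hold for all $n,m\ge2$ and $k\ge1$.*

*(a) Whether or not (M) or (I) holds,*
$$E|\hat\eta_{m,k}-\hat\eta_{\rm LM}|\le c_0(\log n)^7\Big(\frac m{\sqrt k}+\frac{m^2}{n^2}\Big).$$

*(b) Under (M),*
$$E|\hat\eta_{m,k}-\eta|\le c_0\Big\{\frac1{\sqrt n}+\frac1{\sqrt k}+\frac{\sqrt{k\log(2k)}}m\Big\}.$$

**Remarks**

(i) For the illness–death model with $k\to\infty$, the bound in (a) is $O\{(\log n)^7/n^2\}$. The Aalen–Johansen estimator then has the same first-order bias and variance as the landmark estimator. The reason is that patients near the cut point cross it repeatedly and equalize the weights on its two sides. Part (a) holds for any estimate of the initial distribution, so the baseline adjustment is lost too.

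(ii) Let $k\to\infty$ with $k\le n^2$, and suppose that (M) holds and $\hat\eta_{\rm LM}$ is inconsistent. Then, up to logarithms, the threshold for consistency of $\hat\eta_{m,k}$ is $m=\sqrt k$. The categories must be narrower than the typical change of the marker between visits.

(iii) If $k\to\infty$ first, the collapse persists for all $m=o\{n/(\log n)^{7/2}\}$. Avoiding it requires nearly as many states as patients.

## 5 A numerical example

The limits can be computed exactly in a simple case. Let $t=1$, let $Y=X$ be stationary reflected Brownian motion, and let $\pi_1$ and $\lambda$ be constant. Patients with low values drop out faster, at the rate
$$\gamma(s,x)=2+\frac{(2+\pi^2s)\cos\pi x}{4-2s\cos\pi x}>0 .$$
Substitution in the forward equation $\partial_sq=\frac12q''-(\lambda+\gamma)q$ verifies that
$$q(s,x)=\pi_1e^{-(2+\lambda)s}\big(1-\tfrac s2\cos\pi x\big).$$

For $y=1/2$ the true value is $\eta=0.5\,e^{-\lambda}$. The landmark estimator converges to $\{1/2+1/(2\pi)\}e^{-\lambda}\approx0.66\,e^{-\lambda}$. With $k=n$ visits, the Aalen–Johansen estimator converges to this wrong value if $m\sim n^{0.49}$, and to the true value if $m\sim n^{0.51}$. The estimator $\hat\eta$ is efficient.

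## 6 Concluding remarks

The Aalen–Johansen estimator thus extends to a continuous marker and keeps two main properties of the finite-state version: efficiency for Markov processes, and validity for non-Markov processes under independent censoring.

Theorem 4.1 concerns a scalar marker observed continuously and without error, and it adjusts only for the baseline marker. For finitely many visits we have proved the bounds in Theorem 4.2, but not efficiency. Under (I) alone we claim no ordering between the variances of $\hat\eta$ and $\hat\eta_{\rm LM}$. A vector marker would need another idea, since independent Brownian paths in two or more dimensions do not meet.

## References

Aalen, O. O. and Johansen, S. (1978). An empirical transition matrix for non-homogeneous Markov chains based on censored observations. *Scand. J. Statist.* 5, 141–150.

Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica* 74, 235–267.

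Datta, S. and Satten, G. A. (2001). Validity of the Aalen–Johansen estimators of stage occupation probabilities and Nelson–Aalen estimators of integrated transition hazards for non-Markov models. *Statist. Probab. Lett.* 55, 403–411.

Efron, B. (1967). The two sample problem with censored data. *Proc. Fifth Berkeley Symp.* 4, 831–853.

Glidden, D. V. (2002). Robust inference for event probabilities with non-Markov event data. *Biometrics* 58, 361–368.

Gyöngy, I. (1986). Mimicking the one-dimensional marginal distributions of processes having an Itô differential. *Probab. Theory Related Fields* 71, 501–516.

Kallus, N. and Uehara, M. (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *J. Mach. Learn. Res.* 21(167).

Lin, Z., Ding, P. and Han, F. (2023). Estimation based on nearest neighbor matching: from density ratio to average treatment effect. *Econometrica* 91, 2187–2217.

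Malani, H. M. (1995). A modification of the redistribution to the right algorithm using disease markers. *Biometrika* 82, 515–526.

Maltzahn, N. N., Lukáts, G. D. and Røysland, K. (2026). Robust estimation of occupation probabilities for coarsened multistate processes. arXiv:2606.27952.

Mao, L. (2026). Aalen–Johansen as an augmented IPCW estimator. arXiv:2611.32026.

Martinussen, T., Holst, K. K., Pipper, C. B. and Andersen, P. K. (2026). A joint QoL–survival framework with debiased estimation under truncation by death. arXiv:2602.09537.

Mukhin, Y., Oprea, T., Anderer, A., Yu, C. L. and Bradic, J. (2026). Surrogate-powered causal inference with censored outcomes. arXiv:2610.05486.

Murray, S. and Tsiatis, A. A. (1996). Nonparametric survival estimation using prognostic longitudinal covariates. *Biometrics* 52, 137–151.

Nedić, A., Olshevsky, A., Ozdaglar, A. and Tsitsiklis, J. N. (2009). On distributed averaging algorithms and quantization effects. *IEEE Trans. Automat. Control* 54, 2506–2517. arXiv:0711.4179.

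Pepe, M. S., Longton, G. and Thornquist, M. (1991). A qualifier Q for the survival function to describe the prevalence of a transient condition. *Statist. Med.* 10, 413–421.

Robins, J. M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology: Methodological Issues*, 297–331. Birkhäuser.

Sarich, M., Noé, F. and Schütte, C. (2010). On the approximation quality of Markov state models. *Multiscale Model. Simul.* 8, 1154–1177.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wu, C. F. J. (1990). On the asymptotic properties of the jackknife histogram. *Ann. Statist.* 18, 1438–1452.

## Supplementary Material

Constants $c>0$, and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $\kappa$, $t$ and any exponent that has been fixed. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-a})$ for every $a$.

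We often use two facts. Given the marker and hazard paths, $R(t)=1$ with probability at least $\kappa^{-1}e^{-2\kappa t}$. Also, the oscillation of $X$ over a time interval is at most that of $\int b+B$.

### Proof of Theorem 2.1

By Girsanov's theorem, the joint law of the paths is absolutely continuous with respect to that of independent Brownian motions $B_i$ folded into $[0,1]$. Three folded paths meet only if some planar process $(B_i\pm B_j,\ B_i\pm B_l)$ hits a countable set. Two meet at a cut point only if $(B_i,B_j)$ hits a countable set. Both events are null.

The meeting times have Lebesgue measure zero, and the exit times have densities given the paths. Hence, almost surely, the exit times are distinct, none is a visit time, and there is no meeting at $0$, at $t$ or at an exit time.

The meeting times of two pairs with a common member form disjoint compact sets. We can therefore divide $[0,t]$ into finitely many closed intervals, in each of which every patient meets at most one other. Choose the division points to include the exit times and to avoid the meeting times. In each interval, rule 1 averages the meeting pairs at risk, and repeated meetings have no further effect. This proves the first claim.

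Paths that do not meet in one of these intervals stay a positive distance apart there. For large $m$, only meeting pairs can therefore share a category in that interval. Each such pair does so at some visit if $k$ is large, because it meets in the interior of a category. For large $m$ and then large $k$, at the last visit before each division point all patients are alone in their categories, in the same order as at that point. The two schemes thus agree at every division point. ∎

### Two lemmas and a decomposition

**Lemma S1.** *Let $0<v\le t$ and let $f$ be the indicator of an interval. Equation (2) with $u(v,\cdot)=f$ has a mild solution such that, uniformly in $v$, $f$ and $s<v$,*
$$\|u(s)\|_\infty\lesssim1,\qquad\|u'(s)\|_\infty\lesssim(v-s)^{-1/2},\qquad\|u'(s)\|_1\lesssim1.\tag{S1}$$
*The process $U(s)=I(T>s)u\{s,X(s)\}$ satisfies $dU=dM+I(T>s)\,\xi\,ds$ on $[0,v]$, where*
$$dM=I(T\ge s)\,u'\,dB-u\,dM_T,\qquad\xi=(b-\bar b)u'-(\lambda-\bar\lambda)u,$$
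*$M_T$ is the martingale of $I(T\le s)$, and $M$ is a square integrable martingale.*

*Proof.* Let $H_s$ be the semigroup of reflected Brownian motion. Even periodic extension gives $\|(H_sg)'\|_\infty\le s^{-1/2}\|g\|_\infty$ and $\|(H_sf)'\|_1\le2$. By a mild solution we mean the fixed point of
$$u(s)=H_{v-s}f+\int_s^vH_{z-s}\,g(z)\,dz,\qquad g=\bar bu'-\bar\lambda u.$$
For large $a$, the right side is a contraction in the norm
$$\sup_{s<v}e^{-a(v-s)}\{\|u(s)\|_\infty+(v-s)^{1/2}\|u'(s)\|_\infty\}.$$
This gives existence, uniqueness and the first two bounds. The derivative of the integral term is at most a multiple of $\int_s^v\{(z-s)(v-z)\}^{-1/2}dz$, which is a constant. This gives the third bound.

Approximate $f$ and $g$ almost everywhere by smooth functions $f_j$ and $g_j$, compactly supported in the interior, with $|f_j|\le1$ and $|g_j(s)|\lesssim(v-s)^{-1/2}$. The integral formula then defines smooth $u_j$ with $\partial_su_j+\frac12u_j''=-g_j$ and zero derivative at the boundary. Itô's formula gives $du_j=u_j'(dB+b\,ds)-g_j\,ds$ along $X$.

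Since $X(s)$ has a density, dominated convergence gives the same identity for $u$ and $g$ on $[0,v)$. It extends to $v$, because $f$ is almost surely continuous at $X(v)$ and $E\,u'^2\lesssim\|u'\|_\infty\|u'\|_1$ is integrable in $s$. Multiplying by $I(T>s)$ completes the proof. ∎

By the definition of $\bar b$ and $\bar\lambda$, we have $E\{I(T>s)\xi(s)\mid X(s)\}=0$ for almost every $s$. Hence
$$EU(0)=\mu(v,f):=E[I(T>v)f\{X(v)\}].$$
Under (M), $\xi=0$. Under (I), $(A,C)$ is independent of the other variables. In both cases, for almost every $s$,
$$E\{R(s)\xi(s)\mid X(s)\}=0,\qquad|\xi(s)|\lesssim(v-s)^{-1/2}.\tag{S2}$$

**Lemma S2.** *For either weighting scheme and each $\nu\ge2$, $E\sup_s\sum_iW_i(s)^\nu\lesssim n$. The total decrease of $\sum_iW_i^2$ caused by averaging has expectation $\lesssim n$. For each $\epsilon>0$, $\sup_{i,s}W_i(s)\le n^\epsilon$ w.o.p.*

*Proof.* A baseline weight is at most one plus the lengths of the two adjacent runs of controls. These lengths have geometric tails by (A3), so the baseline sum has expectation $\lesssim n$. Averaging and deaths do not increase the sum.

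Let $\theta_{ij}$ be the fraction of $W_i$ that patient $j$ would receive if $i$ dropped out now. Its row sums are at most one and its column sums at most three. If $i$ drops out, the recipients' terms increase by at most
$$\sum_j\nu\theta_{ij}W_i(W_i+W_j)^{\nu-1}\lesssim\sum_j\theta_{ij}(W_i^\nu+W_j^\nu).$$
Let $F(s)$ be the baseline sum plus all such increases up to $s$. Then $\sum_iW_i^\nu\le F$, and $\gamma\le\kappa$ gives $EF(s)\lesssim n+\int_0^sEF$. Gronwall's inequality yields $EF(t)\lesssim n$, which proves the first two claims. Markov's inequality with large $\nu$ gives the third. ∎

Let $\hat\mu(v,f)=n^{-1}\sum_iW_i(v)f\{X_i(v)\}$. The weights are adapted and change finitely often, so the product rule gives
$$\hat\mu-\mu=\frac1n\sum_i\Big\{U_i(0)-\mu+\int_0^vW_i(s-)\,dM_i+\int_0^vW_i\xi_i\,ds\Big\}+\rho.\tag{S3}$$
Here $\rho$ is the total change in $n^{-1}\sum_iW_iU_i$ caused by the baseline transfers, by averaging and by dropouts.

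We have $d\langle M\rangle\lesssim(1+u'^2)\,ds$, and (S1) gives $E\,u'^4\lesssim(v-s)^{-3/2}$. By the Cauchy–Schwarz inequality and Lemma S2,
$$n^{-1}E\sum_i(1+W_i^2)(1+u_i'^2)\lesssim(v-s)^{-3/4}.\tag{S4}$$
The baseline and martingale terms in (S3) therefore have variance $\lesssim1/n$.

### Proof of Theorem 3.1 and of (4)

Multiply the baseline density by $1+\vartheta a$, add $\vartheta\beta$ to $\bar b$, and multiply $\bar\lambda$ by $1+\vartheta\alpha$. Here $a(x)$, $\beta(s,x)$ and $\alpha(s,x)$ are bounded and $Ea\{X(0)\}=0$. By Girsanov's theorem, the observed score at $\vartheta=0$ is
$$Z=a\{X(0)\}+\int_0^tR(s-)(\beta\,dB+\alpha\,dM_T).$$
The score of the uncensored potential outcomes is the same with $I(T\ge s)$ in place of $R(s-)$.

The derivative of $\eta$ is the covariance of the latter score with $U(t)$. Under (M), $U=U(0)+M$, so the derivative equals
$$E\{U(0)a\}+\iint(u'\beta-\bar\lambda u\alpha)\,p\,dx\,ds.$$
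The same calculation gives $E(DZ)$ with $rq$ in place of $p$, and $rq=p$.

Perturbing $\pi_1$ or the observed dropout intensity leaves $\eta$ unchanged. The corresponding scores are functions of $(A,X(0))$ centred given $X(0)$, and integrals against the dropout martingale. Both are orthogonal to $D$. Thus $D$ is a gradient. It also belongs to the closure of the scores $Z$: take $a=u(0,\cdot)-\eta$, $\alpha=-ru$ and truncations of $\beta=ru'$. So $D$ is the efficient influence function.

If (I) also holds, then $r=1/(\pi_1K)$. Let $M_C$ be the martingale of $I(C\le s)$. From $I(C>s)/K(s)=1-\int_0^sdM_C/K$ we obtain
$$D=U(0)-\eta+\frac A{\pi_1}\Big[U(t)-U(0)-\int_0^t\{U(t)-U(s)\}\frac{dM_C(s)}{K(s)}\Big].$$
The function $D^*$ is this expression with $U(s)$ in the integral replaced by $E\{U(s)\mid I(T>s),X(0)\}$. Given $(A,X,T)$, the integral has mean zero and variance $\int\{U(t)-U(s)\}^2d(1/K)$, and similarly for $D^*$. Since $U$ is a martingale, Pythagoras' theorem gives (4). ∎

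### Regularity of the weights

For a vector $z$, write $\operatorname{TV}(z)=\sum_l|z_{l+1}-z_l|$. Consider two operations: averaging two adjacent entries, and deleting an entry. A *sweep* is a block of consecutive averaging operations in which every adjacent pair occurs at least once.

**Lemma S3.** *Start from a coordinate unit vector. Apply a finite sequence of operations that contains $J\ge1$ disjoint sweeps and leaves at least $N_0$ entries. The final vector $z$ satisfies*
$$\operatorname{TV}(z)\le2\max(6J^{-1/2},\,4/N_0).$$
*Without any sweeps, $\operatorname{TV}(z)\le2$.*

*Proof.* The entries stay nonnegative with sum at most one. They also stay unimodal. Indeed, averaging sets one successive difference to zero and adds half of it to each neighbouring difference. This preserves the pattern in which nonnegative differences precede nonpositive ones, and so does deletion. Hence $\operatorname{TV}(z)\le2\max z$.

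Let $z_{[1]}\ge z_{[2]}\ge\cdots$ be the sorted entries at the start of a sweep. We claim that the sweep lowers $\|z\|_2^2$ by at least
$$\tfrac12\sum_l(z_{[l]}-z_{[l+1]})^2.\tag{S5}$$
The argument is that of Nedić et al. (2009, Lemma 4 of the arXiv version). For each $l$, consider the first operation that joins the positions of the $l$ largest starting entries to the other positions. Until then, the entries in the first group are at least $z_{[l]}$ and those in the second are at most $z_{[l+1]}$. If one operation is the first for $l_1<\dots<l_j$, the two entries it averages differ by at least $z_{[l_1]}-z_{[l_j+1]}$. This is at least the sum of the corresponding gaps. Averaging lowers $\|z\|_2^2$ by half the squared difference, and (S5) follows.

Let $a_j$ and $E_j$ be the maximum and the squared norm at the start of sweep $j$, and let $a$ be the final maximum. Neither quantity ever increases, and $E_j\le a_j$. We may assume that $a\ge4/N_0$.

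The sorted entry with index $\lceil2/a_j\rceil$ exists and is at most $a_j/2$. By the Cauchy–Schwarz inequality, (S5) is therefore at least $a_j^3/16$. Thus $E_{j+1}\le E_j-E_j^3/16$, which gives $E_{j+1}^{-2}\ge E_j^{-2}+1/8$ and $E_j\le(8/j)^{1/2}$. Summing the decreases from sweep $\lceil J/2\rceil$ onwards gives $(J/2)\,a^3/16\le4J^{-1/2}$. Hence $a\le6J^{-1/2}$. ∎

Let $W(s)$ be the vector of weights under rules 1–3 for the patients at risk, ordered by their markers.

**Lemma S4.** *For each $\epsilon\in(0,1)$, w.o.p.*
$$\max W(s)+\operatorname{TV}\{W(s)\}\le n^\epsilon s^{-1/2}\quad\text{for all }s\in[n^{-1+\epsilon},t].$$

*Proof.* Put $\beta=\epsilon/4$ and $\delta=n^{-2+\beta}$. Divide time into windows of length $\delta$, and divide $[0,1]$ into cells of equal length $h\in[\sqrt\delta,2\sqrt\delta]$.

Call a patient with $R(t)=1$ a *riser* in a window if $B$ increases by at least $10h$ over it, and a *faller* if $B$ decreases by that much. The probability of starting in a given cell and being a riser is at least $c\sqrt\delta$, and likewise for a faller. Since $n\sqrt\delta=n^{\beta/2}$, w.o.p. both types start from every cell in every full window. For large $n$, a riser who does not touch $1$ moves up by at least $9h$, and a faller who does not touch $0$ moves down by at least $9h$.

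On this event, every full window without an exit is a sweep. To see this, suppose that ranks $l$ and $l+1$ do not meet in it. The $l$ lowest patients then remain strictly below the others. So none of the lower group touches $1$, and none of the upper group touches $0$.

Let $x$ be the starting position of rank $l$. A faller from the next cell above $x$ is in the upper group and ends at or below $x-7h$. A riser from the next cell below $x$ is in the lower group and ends at or above $x+7h$. If both cells exist, this contradicts the order of the groups. If $x$ is in an end cell, the one available patient would end outside $[0,1]$, which is also impossible.

By linearity, $W(s)$ is the vector of ones plus the deposits made by controls and dropouts, each evolved by the subsequent averagings and deletions. At most $n$ windows contain an exit. A deposit of age $w\ge4n\delta$ has therefore passed through at least $w/(2\delta)$ sweeps. At least $cn$ patients remain at risk w.o.p. By Lemma S3, such a deposit contributes total variation $\lesssim n^{-1+\beta/2}w^{-1/2}$ per unit of weight. A younger deposit contributes at most two per unit.

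The baseline deposits total at most $n$. In addition, w.o.p. every time interval of length $1/n$ contains at most $n^\beta$ dropouts, each of weight at most $n^\beta$. This follows from binomial tail bounds and Lemma S2. For $s\ge n^{-1+\epsilon}$ and large $n$, we conclude that
$$\operatorname{TV}\{W(s)\}\lesssim n^{\beta/2}s^{-1/2}+n^{2\beta}\Big\{n^\beta+\sum_{j=1}^{\lceil nt\rceil}n^{-1+\beta/2}(j/n)^{-1/2}\Big\}\lesssim n^{3\beta}s^{-1/2}.$$
Together with Lemma S2, this proves the claim. ∎

### Proof of Theorem 4.1

The claims about the moments of $D$ follow from Lemma S1 and (S2). Fix $\epsilon=1/40$ and $s_n=n^{-1+\epsilon}$. Let $\mathcal G$ be the event that the conclusion of Lemma S4 holds, some patient is at risk at $t$, and all weights and baseline runs of controls are at most $n^\epsilon$. It holds w.o.p.

*Step 1: the transfers are negligible.* Meetings contribute nothing to $\rho$ in (S3), since the two patients have the same $U$. On $\mathcal G$, the baseline transfers contribute at most $n^{-1+\epsilon}\|u'(0)\|_1$.

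On $\mathcal G$, a dropout at $s$ contributes at most $n^{-1+\epsilon}$ times the integral of $|u'(s)|$ over the gaps to the patient's neighbours. Summed over the risk set, these integrals are at most $2\|u'(s)\|_1$. Since $\gamma\le\kappa$, we obtain, uniformly in $v$ and $f$,
$$E(|\rho|I_{\mathcal G})\lesssim n^{-1+\epsilon}.\tag{S6}$$

*Step 2: a preliminary rate.* Fix $s$ and condition on all the $X_i(s)$. By (S2), the variables $R_i\xi_i$ are independent and centred. Doob's inequality bounds the expected maximum absolute value of their partial sums, taken in rank order, by a multiple of $\{n/(v-s)\}^{1/2}$. For $s\ge s_n$, summation by parts and Lemma S4 give
$$E\Big(I_{\mathcal G}\Big|n^{-1}\sum_iW_i\xi_i\Big|\Big)\lesssim n^{-1/2+\epsilon}\{s(v-s)\}^{-1/2}.$$
Since $\sum W_i\le n$, the times $s<s_n$ contribute $O(s_n^{1/2})$ to the drift term in (S3). Combining these bounds with (S4), (S6) and $|\hat\mu-\mu|\le1$ yields
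$$\sup_{v,f}E|\hat\mu(v,f)-\mu(v,f)|\lesssim n^{-1/2+\epsilon}.\tag{S7}$$

*Step 3: the individual weights.* Divide $[0,1]$ into $d=\lceil n^{1/4}\rceil$ equal cells $Q$. On $Q$, let $r_n(s,\cdot)$ equal $r_Q=\int_Qp/\int_Qq$. The functions $r_n$ are uniformly bounded and converge to $r$ almost everywhere, by Lebesgue's differentiation theorem.

Fix $s\in[s_n,t)$. Let $N_Q$ be the number at risk in $Q$, and let $\bar W_Q$ be their mean weight. Uniformly in $s$, w.o.p. all $N_Q\asymp n/d$. Moreover,
$$N_Q(\bar W_Q-r_Q)=n(\hat\mu-\mu)(s,I_Q)-r_Q(N_Q-EN_Q).$$
Let $\omega_Q$ be $|\bar W_Q-r_Q|$ plus the total variation of $W(s)$ within $Q$, with $\omega_Q=0$ for an empty cell. These variables are bounded by a power of $n$, so the exceptional events are negligible. By (S7) and Lemma S4,
$$E\sum_Q\omega_Q\lesssim d^2n^{-1/2+\epsilon}+n^\epsilon s^{-1/2}\lesssim n^\epsilon s^{-1/2}.\tag{S8}$$

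Put $e_i=W_i-R_i\,r_n(s,X_i)$. Over the patients at risk in $Q$, both the maximum of $|e_i|$ and the total variation of $e$ are at most $\omega_Q$. Also $\max|e_i|\lesssim n^\epsilon$ on $\mathcal G$. Consequently
$$n^{-1}E\sum_ie_i(s)^2\lesssim n^{2\epsilon-1/4}s^{-1/2}.\tag{S9}$$

*Step 4: replacing the weights.* Now take $v=t$ and $f=I(\phi>y)$. The variance of $n^{-1/2}\sum_i\int e_i(s-)\,dM_i$ is at most a multiple of
$$\int_0^tn^{-1}E\sum_ie_i^2(1+u_i'^2)\,ds.$$
The integrand tends to zero for each $s\in(0,t)$ by (S9), and it is dominated by (S4). The variance therefore tends to zero.

For the drift term, condition on the $X_i(s)$ as in Step 2. Each cell contains $\lesssim n/d$ of them w.o.p. By Hoeffding's inequality, w.o.p. all rank-ordered partial sums of $R_i\xi_i$ within cells are at most $n^\epsilon(n/d)^{1/2}(t-s)^{-1/2}$ in absolute value. The probability bounds are uniform in $s$, and $|\sum e_i\xi_i|\lesssim n(t-s)^{-1/2}$ always holds. Summation by parts in each cell and (S8) give
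$$n^{-1/2}E\int_0^t\Big|\sum_ie_i\xi_i\Big|\,ds\lesssim n^{1/2}s_n+n^{2\epsilon-1/8}\int_0^t\{s(t-s)\}^{-1/2}ds\longrightarrow0.$$

By (S3) and (S6), the asserted expansion thus holds with $r_n$ in place of $r$. The variables $\int R_i(s-)(r_n-r)\,dU_i$ are independent, and they are centred by (S2). Their variance tends to zero by dominated convergence, so $r_n$ may be replaced by $r$. Finally, an estimator that is asymptotically linear with the efficient influence function is regular and efficient (van der Vaart, 1998, Lemma 25.23). ∎

### Proof of Theorem 4.2(a)

Put $\Delta=t/k$ and $\ell=\log n$. Both estimators lie in $[0,1]$, so we may assume that $n$ is large and $\ell^7(m\sqrt\Delta+m^2/n^2)\le1$. Let $\delta$ be the smallest multiple of $\Delta$ with $\delta\ge\ell^4/n^2$. Then $n\sqrt\delta\ge\ell^2$ and $m\sqrt\delta\le2\ell^{-3/2}$. Divide time into windows of length $\delta$. There are $O(n^2)$ of them.

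*Step 1: counts and crossings.* We claim that w.o.p. the following hold.

- Each category always has $\asymp n/m$ patients at risk.
- At each visit, patients move only to adjacent categories, and $o(n/m)$ of them cross any given cut point.
- In each full window, each cut point is crossed from one visit to the next at least $cn\delta/\sqrt\Delta$ times by patients at risk.

By Gaussian tail bounds, w.o.p. no path oscillates by more than $2\ell\sqrt\delta=o(1/m)$ in a window. At the start of each window, binomial tail bounds give three counts w.o.p. Each category contains $\lesssim n/m$ patients. Its middle third contains $\gtrsim n/m$ patients with $R(t)=1$. At most $O(n\ell\sqrt\delta)=o(n/m)$ patients lie within $2\ell\sqrt\delta$ of a given cut point. These facts give the first two claims.

For the third, let $J=\delta/\Delta$. Consider a free Brownian motion started within $\sqrt\delta$ of a cut point and observed at $J$ visits. A step $j>J/2$ crosses the point with probability $\asymp J^{-1/2}$. Given the path up to step $j$, a later step $j'$ crosses with probability $\lesssim(j'-j)^{-1/2}$. The number of these crossings thus has mean $\asymp\sqrt J$ and second moment $\lesssim J$. By the Paley–Zygmund inequality, it is at least $c\sqrt J$ with probability at least $c$.

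The drift changes the conditional law over a window by $O(\sqrt\delta)$ in total variation, by Girsanov's theorem and Pinsker's inequality. The reflecting boundary is reached with probability $o(1)$. Hence each patient has probability $\gtrsim\sqrt\delta$ of making $c\sqrt J$ crossings and having $R(t)=1$. As $n\sqrt\delta\ge\ell^2$, there are w.o.p. $\gtrsim n\sqrt\delta$ such patients. This proves the third claim.

*Step 2: mixing.* Work on this event. Let $z_1,\dots,z_m$ be values held by the patients in the respective categories, evolving by averaging at visits and deletion at exits. Deletions leave $z$ unchanged. A visit replaces $z_x$ by
$$z_x+\alpha_x(z_{x+1}-z_x)+\beta_x(z_{x-1}-z_x),$$
where $\alpha_x,\beta_x\le1/4$ are the proportions of category $x$ that have just arrived from above and below.

Suppose first that $z$ is nondecreasing with values in $[0,1]$. Put $g_x=z_{x+1}-z_x$ and $a_x=\alpha_x+\beta_{x+1}$. A visit replaces $g_x$ by
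$$(1-a_x)g_x+\alpha_{x+1}g_{x+1}+\beta_xg_{x-1}\ \ge\ (1-a_x)g_x\ \ge\ 0.$$

Let $V$ be the sum of squared deviations of the values from their mean over the risk set. Exits do not increase $V$. A visit lowers it by the within-category sum of squares, which is $\gtrsim(n/m)\sum_xa_xg_x^2$.

Index the visits of a full window by $j$. For each $x$, Step 1 gives $\sum_ja_{x,j}\gtrsim m\delta/\sqrt\Delta$. Hence
$$\sum_ja_{x,j}\prod_{l<j}(1-a_{x,l})^2\ \ge\ \tfrac12\Big\{1-\prod_j(1-a_{x,j})^2\Big\}\ \gtrsim\ \min(1,\,m\delta/\sqrt\Delta).$$
At the start of the window, $\sum_xg_x^2\ge(z_m-z_1)^2/m\ge V/(nm)$. The window therefore multiplies $V$ by at most $1-cm^{-2}\min(1,m\delta/\sqrt\Delta)$.

Set
$$\tau=\ell^2(m^2\delta+m\sqrt\Delta)\le2\ell^6(m\sqrt\Delta+m^2/n^2),$$
so that $n^{-2}\le\tau<t$. After any time span of length $\tau$ we have $V\le ne^{-c\ell^2}$, and so $z_m-z_1\le n^{-5}$. A general vector with entries in $[0,n]$ is a constant plus $m-1$ unit steps, with coefficients at most $n$ in absolute value. Its range after time $\tau$ is therefore at most $n^{-3}$.

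*Step 3: comparison.* Let $\bar W$ be the mean weight in the risk set, and put $\zeta(s)=n^{-1}\sum_iR_i|W_i-\bar W|\le2$.

For $s\ge\tau$, the weights at $s$ are those at $s-\tau$, evolved as in Step 2, plus a nonnegative vector. The sum of that vector is at most the total weight of the dropouts in $(s-\tau,s]$, whose expectation is at most $\kappa n\tau$. Thus $E\zeta(s)\lesssim\tau$ for $s\ge\tau$, and $\int_0^tE\zeta\lesssim\tau$.

Let $\hat S=n^{-1}\sum_iW_i$. If patient $i$ dies with $N$ patients at risk, $\hat S$ becomes $\hat S(1-1/N)-(W_i-\bar W)/n$. The Kaplan–Meier estimate is multiplied by $1-1/N$. Both start at one, and neither changes otherwise while the risk set is nonempty. So, unless the risk set empties, which has exponentially small probability,
$$|\hat\eta_{m,k}-\hat\eta_{\rm LM}|\le\zeta(t)+n^{-1}\sum_{\text{deaths}}|W_i-\bar W|(T_i-).$$
The right side has expectation at most $E\zeta(t)+\kappa\int_0^tE\zeta\lesssim\tau$. ∎

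### Proof of Theorem 4.2(b)

Use (S3) with $v=t$ and $f=I(\phi>y)$. Under (M), $\xi=0$, so by (S4) it remains to bound $E|\rho|$. The baseline transfers contribute at most a multiple of the longest run of controls divided by $n$, which has expectation $O(n^{-1/2})$. Emptying of the risk set contributes an exponentially small amount.

Let $w_j$ be the vector of weight changes at the visit $t_j=jt/k$. Its entries sum to zero in each category, and averaging lowers $\sum W_i^2$ by $\|w_j\|_2^2$. The last visit contributes nothing, because $f$ is constant on categories. By (S1), the other visits contribute at most a multiple of
$$\frac1m\sum_{j<k}(t-t_j)^{-1/2}\,\frac{\|w_j\|_2}{\sqrt n}\ \lesssim\ \frac{\sqrt{k\log(2k)}}m\Big(\frac1n\sum_j\|w_j\|_2^2\Big)^{1/2}.$$
The last factor has bounded expectation by Lemma S2.

With $\theta_{ij}$ as in that lemma, the dropouts contribute in expectation at most a multiple of
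$$\int_0^t(t-s)^{-1/2}\,E\Big(n^{-1}\sum_{i,j}\theta_{ij}W_i|X_i-X_j|\Big)ds.$$
Let $\tilde X_i$ be the value at the latest visit, so that $E|X_i-\tilde X_i|^2\lesssim1/k$. The gaps between occupied categories have total length at most one, and each is adjacent to at most two singleton categories. Hence $\sum\theta_{ij}|\tilde X_i-\tilde X_j|^2\lesssim n/m^2+1$.

The row and column sums of $\theta$ are bounded. The Cauchy–Schwarz inequality and Lemma S2 therefore bound the last display by a multiple of $m^{-1}+n^{-1/2}+k^{-1/2}$. Adding the contributions proves (b). ∎
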